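# Optimal Total and Local Sample-Complexity of Value Learning on Every Transition Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulator queries are needed to learn the optimal value function of a discounted Markov Decision Process (MDP) whose transitions are local in a known metric. One run must estimate all states, each to accuracy $\epsilon$ with confidence $1-\delta$. Let $S$ and $A$ be the numbers of states and actions, and let $H=1/(1-\gamma)$. We construct a learner that makes $O(SAH^3\epsilon^{-2}\log(1/\delta))$ queries in total and $O(H^3\epsilon^{-2}\log(A(1+b)/\delta))$ queries at any one state-action pair. Here $b$ is the largest number of junctions (states with at least three neighbours) within $\lceil H\rceil$ transitions of a state. Both bounds are optimal up to universal constants on *every* geometry without isolated states. Geometry therefore determines the effort that a single pair may require, but has no effect on the average effort. The total bound also holds without locality, and a model-free algorithm attains it.

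## 1 Introduction

Probably Approximately Correct (PAC) bounds say how much experience a reinforcement learning (RL) agent needs before its estimates can be trusted. With a simulator, the best known general bound for learning optimal values is $O(SAH^3\epsilon^{-2}\log(SA/\delta))$ [2, 3]. Under this bound, the effort spent on each state grows with the size of the environment, however distant the other states are.

Prashant and Easwaran [1] propose to remove this growth through locality. Their criterion asks for confidence $1-\delta$ at each state, and their main theorem states the bound

$$O\!\left(\frac{SAH^3}{\epsilon^3}\log\frac{AH}{\delta}\,\log\frac1\epsilon\,\log\frac1\delta\right).$$

We determine the optimal bound for this criterion by separating two costs. The **total effort** is the number of queries. The **peak effort** is the largest number of queries made at one state-action pair.

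**Table 1.** Effort up to constants, for small $\epsilon$ and $\delta$. The first two rows control the maximum error over states. The others use the statewise criterion of [1].

| Method | Total effort divided by $SAH^3\epsilon^{-2}$ | Peak effort divided by $H^3\epsilon^{-2}$ |
|---|---|---|
| Variance-reduced value iteration [4] | $\log\frac{SAH}{\delta\epsilon}\log\frac H\epsilon$ | same |
| Plug-in estimate [2, 3] | $\log\frac{SA}\delta$ | same |
| PDQL, as stated in [1] | $\frac1\epsilon\log\frac{AH}\delta\log\frac1\epsilon\log\frac1\delta$ | not stated |
| **This work, upper bound** | $\log\frac1\delta$ | $\log\frac{A(1+b)}\delta$ |
| **This work, lower bound on each geometry** | $\log\frac1\delta$ | $\log\frac{A(1+b)}\delta$ |

### 1.1 Our Contributions

1. **We determine the peak effort of every geometry.** It is governed by the number of junctions within one horizon. Unbranched corridors add nothing, however long they are.
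2. **One learner attains the optimal peak and total effort together** (Theorem 10). Its total improves the bound of [1] by a factor $\epsilon^{-1}\log(AH/\delta)\log(1/\epsilon)$. It is given no start state, and its bounds have no burn-in term.
3. **The total bound needs neither locality nor a stored model.** It is attained by Audited Delayed Q-Learning (ADQL), presented in Section 6.

## 2 Related Works

Delayed Q-Learning [5] introduced batched, monotone updates into model-free PAC analysis. Variance reduction brought model-free methods to $\widetilde O(SAH^3\epsilon^{-2})$ queries [4, 6, 7], recently for all $\epsilon<H$ [8]. For the plug-in estimate, Azar, Munos and Kappen [2] obtained the factor $\log(SA/\delta)$. Zurek and Chen [3] extended this to policies and to all accuracies, with a matching lower bound for non-adaptive policy learning. These upper bounds all retain $\log S$. Feng, Yin and Yang [9] give an adaptive lower bound for policy learning with the factor $\log(1/\delta)$.

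In bandits, median elimination [10] and MOSS [11] remove the logarithm of the number of arms. The closest RL result is due to Zamir, Boone, Zurek and Chen [12]. They obtain a PAC bound whose leading term contains only $\log(1/\delta)$. It concerns online finite-horizon learning from one initial distribution, and has an additive term of order at least $H^3S^3A$. We use a simulator, but must serve all initial states even when $S$ is arbitrarily large relative to $H/\epsilon$.

Our proofs borrow several ideas. The variance summation comes from [2], and Lemma 5 is a localized plug-in analysis in the style of [2, 3]. The quantity in Lemma 6 is a variance-weighted form of coverability [13]. The lower bounds embed the self-loop instances of [2, 9] and the trees of arms of [14] in a prescribed graph. ADQL uses reference values [4, 6, 15], estimates of monotone differences [7, 16], and occupancy-weighted control of under-optimism [11, 12]. Its choice of start states is related to policy certificates [17]. We use no lemma from [1].

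## 3 Problem Formalization and Preliminaries

### 3.1 Notation

The MDP has state space $\mathcal S$, action space $\mathcal A$ and discount $\gamma\in(0,1)$. Put

$$n=SA,\qquad h=\lceil H\rceil,\qquad \sigma_k=\sqrt{H^3/k}.$$

A query at a pair $i=(x,a)$ returns an independent sample $(r,y)$ of a reward in $[0,1]$ and a next state. The learner may query any pair. The main theorem of [1] also uses this access, through [6].

Write $P_if=\mathbb E f(y)$ and $\mathcal T_if=\mathbb E[r+\gamma f(y)]$. Let $V_*$ be the optimal value function and $\pi_*$ an optimal deterministic policy. Set

$$Q_*(i)=\mathcal T_iV_*,\qquad \Delta_i=V_*(x)-Q_*(i),\qquad v_i=\operatorname{Var}(r+\gamma V_*(y)).$$

Convexity gives $(r+\gamma V_*(y))^2\le H+\gamma V_*(y)^2$, so

$$v_i\le H+\gamma P_iV_*^2-V_*(x)^2+2H\Delta_i.\tag{1}$$

Let $i_t$ be the pairs visited by any policy from any start. The sum $\mathbb E\sum_t\gamma^t\Delta_{i_t}$ is the policy's suboptimality, which is at most $H$. Telescoping (1) gives

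$$\mathbb E\sum_{t\ge0}\gamma^tv_{i_t}\le3H^2.\tag{2}$$

The letters $c,C$ denote positive universal constants that may change between occurrences. We use the Hoeffding, Chernoff, Azuma and maximal Bernstein inequalities, and the bound $\mathbb P(|Y|>e\|Y\|_p)\le e^{-p}$. We also use the following form of Freedman's inequality. For martingale differences $|\zeta_t|\le H$ and fixed $0<\lambda\le1/H$, with probability at least $1-e^{-z}$,

$$\sum_t\zeta_t\le\lambda\sum_t\operatorname{Var}_t(\zeta_t)+z/\lambda.\tag{3}$$

### 3.2 Problem Formalization

**Definition 1 (Statewise PAC [1]).** A learner is $(\epsilon,\delta)$-PAC on a class of MDPs if, for every MDP in the class, its output $V$ satisfies

$$\mathbb P(|V(s)-V_*(s)|>\epsilon)\le\delta\qquad\text{for every }s\in\mathcal S.$$

The strict inequalities used in [1] change only constants. As there, *model-free* means using $\widetilde O(SA)$ memory.

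**Problem 2.** For a given geometry, find the least total effort and the least peak effort of an $(\epsilon,\delta)$-PAC learner.

### 3.3 Setting Formalization

In [1], transitions move by at most one unit in a known metric, and each unit ball has at most $A$ states. Join two distinct states when they are at most one unit apart. This gives a graph $G$ with degrees at most $A-1$, whose graph distance we denote by $d$. An MDP is **$G$-local** if each transition stays in place or follows an edge.

**Definition 3 (Branching).** A *junction* is a vertex of degree at least three. Let $b$ be the largest number of junctions in a ball of radius $h$, and put $\kappa=A(1+b)$.

## 4 Local Approximation of Value Functions

Draw $K$ samples from every pair of a $G$-local MDP. Hats refer to the resulting empirical MDP. We show that its value error at a state depends on the geometry only through $\kappa$.

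Throughout this section, fix $s$ and $\delta\le1/2$, and restrict attention to the component of $s$. Let $\mathcal S_k$ be the ball of radius $kh$ around $s$.

**Lemma 4.** For $k\ge1$, the ball $\mathcal S_k$ has at most $2kh\kappa^k$ states and at most $\kappa^k-1$ junctions.

*Proof.* Take a shortest path to a vertex at a given distance $1\le t\le h$ from a centre. Consider the last earlier vertex on the path that is the centre or a junction. This vertex and the edge leaving it determine the endpoint. Hence every sphere of radius at most $h$ has at most $\kappa$ vertices.

By induction, spheres of radius at most $kh$ have at most $\kappa^k$ vertices, which bounds $|\mathcal S_k|$. The radius-$h$ balls centred on the spheres of radii $0,h,\dots,(k-1)h$ cover $\mathcal S_k$. They contain at most $b\sum_{j<k}\kappa^j\le\kappa^k-1$ junctions. ∎

Let $\xi_i=\widehat{\mathcal T}_iV_*-\mathcal T_iV_*$, and let $\hat v_i$ be the sample mean of $(r+\gamma V_*(y)-Q_*(i))^2$. Define $\lambda_i\ge0$ as the least number such that

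$$|\xi_i|\le\sqrt{2v_i\lambda_i/K}+H\lambda_i/K,\qquad v_i\le2\hat v_i+8H^2\lambda_i/K.\tag{4}$$

The Bernstein and Chernoff bounds give $\mathbb P(\lambda_i>z)\le3e^{-z}$, and hence $\mathbb Ee^{\lambda_i/2}\le4$.

Put $L=\log(2H\kappa/\delta)$ and $L_x=L(1+d(s,x)/H)$. Apply these tail bounds at level $CLk$ to the pairs in $\mathcal S_k$, and likewise Hoeffding's inequality to their transition probabilities. By Lemma 4 and a union bound over $k$, with probability at least $1-\delta/2$ every $i=(x,a)$ satisfies

$$\lambda_i\le CL_x,\qquad\|\hat P_i-P_i\|_1\le CA\sqrt{L_x/K}.\tag{5}$$

Every local walk $(s_t)$ starting at $x$ satisfies $\sum_t\gamma^tL_{s_t}\le2HL_x$.

**Lemma 5.** On the event (5), $|\hat V_*(x)-V_*(x)|\le C\sigma_K\sqrt{L_x}$ for every $x$.

*Proof.* Fix a stationary policy $\pi$. Let $\hat\Sigma$ denote expected discounted summation under $\pi$ from $x$ in the empirical MDP, and put $\Xi=\hat\Sigma|\xi|$. Telescoping gives

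$$\hat V^\pi(x)-V_*(x)=\hat\Sigma(\xi-\Delta).$$

Applying this to $\pi_*$ and to an empirically optimal policy shows that it suffices to bound $\Xi$ for every $\pi$. The identity also gives $\hat\Sigma\Delta\le H+\Xi$.

By (5), $\hat\Sigma\lambda\le H\bar\lambda$ with $\bar\lambda=CL_x$. Put $z=\sigma_K\sqrt{\bar\lambda}$. We may assume $z\le H$, since otherwise the lemma is trivial.

The proof of (1) applies to $\hat v_i$, with $\hat P_i$ in place of $P_i$ and an extra term $2H|\xi_i|$. Thus $\hat\Sigma\hat v\le3H^2+4H\Xi$, and (4) gives $\hat\Sigma v\le14H^2+8H\Xi$. By (4) and Cauchy–Schwarz,

$$\Xi\le z\sqrt{28+16\Xi/H}+z^2/H\le7z+4\sqrt{z\Xi}.$$

Hence $\Xi\le Cz$. ∎

Lemma 5 pays for every nearby state, which leaves a factor $\log H$ even on a path. To remove it, we show that a whole corridor carries only a bounded amount of variance per action, even if a different policy is used to reach each of its pairs. Define the deterministic weights

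$$w_i=\frac{v_i}{H^2}\,\sup_\pi\mathbb E_s^\pi\sum_t\gamma^t\mathbf 1[i_t=i].$$

**Lemma 6 (Corridors).** For $k\ge1$, $\sum_{i\in\mathcal S_k\times\mathcal A}w_i\le72kA^2\kappa^k$.

*Proof.* Before each move, kill the walk with probability $1-\gamma$, and give the killed state value zero. Under every policy, $V_*(s_t)$ is then a supermartingale in $[0,H]$.

For an edge $e=\{x,y\}$, let $\nabla_e=|V_*(x)-V_*(y)|$. Let $N_e$ count its crossings, and let $p_e$ be the supremum over policies of $\mathbb P_s(N_e\ge1)$.

Suppose $\nabla_e>0$. Each crossing of $e$ is an upcrossing or a downcrossing of a fixed interval of length $\nabla_e$. Downcrossings exceed upcrossings by at most one. Doob's upcrossing inequality, applied after the first crossing, gives $\mathbb EN_e\le p_e(2+2H/\nabla_e)$. In all cases, therefore, $\nabla_e^2\,\mathbb EN_e\le4H\nabla_ep_e$.

For $i=(x,a)$ we have $v_i\le2+2\gamma P_i(V_*-V_*(x))^2$. It follows that

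$$w_i\le\frac2H+\frac8H\sum_{e\ni x}\nabla_ep_e.\tag{6}$$

Call $s$ and the junctions *marked*. A *corridor* is a non-backtracking walk $x_0,x_1,\dots$ from a marked vertex, stopped when it next reaches a marked vertex or a vertex of degree one. Every edge meeting $\mathcal S_k$ lies on a corridor starting in $\mathcal S_k$. The only other corridor that can contain the edge is the reversal of that one. By Lemma 4, at most $2A\kappa^k$ corridors are involved.

Fix a corridor and write $V_j=V_*(x_j)$. Let $\phi_j$ be the largest probability that the killed walk reaches $x_j$ from $x_{j-1}$. Put $g_0=1$ and $g_j=\phi_1\cdots\phi_j$. Optional stopping gives $V_{j-1}\ge\phi_jV_j$. So both $g_j$ and $g_jV_j$ are nonincreasing, and

$$\sum_jg_j|V_j-V_{j-1}|\le\sum_j(g_{j-1}V_{j-1}-g_jV_j)+H\sum_j(g_{j-1}-g_j)\le2H.$$

When an edge is first crossed, the walk has visited $x_0,\dots,x_j$ in order along a corridor whose $j$th edge it is. This has probability at most $g_j$. Summing over corridors, the total of $\nabla_ep_e$ over edges meeting $\mathcal S_k$ is at most $4AH\kappa^k$. Finally, summing (6) and using $h\le2H$ gives at most $8Ak\kappa^k+64A^2\kappa^k$. ∎

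**Theorem 7.** If $K\ge H^3$, then with probability at least $1-\delta$,

$$|\hat V_*(s)-V_*(s)|\le C\sqrt{H^3\log(\kappa/\delta)/K}.$$

*Proof.* Work on the event (5). If $AL>\sqrt H$, then $L\le4\log(\kappa/\delta)+2\log L$. This implies $L\le C\log(\kappa/\delta)$, and Lemma 5 suffices. Assume from now on that $AL\le\sqrt H$.

Let $f=\hat V_*-V_*$. We have

$$\widehat{\mathcal T}_i\hat V_*-\mathcal T_iV_*=\xi_i+\gamma(\hat P_i-P_i)f+\gamma P_if.$$

At each state, choose an action maximizing the absolute value of this expression. With the data held fixed, let $\Sigma$ denote expected discounted summation under this policy from $s$ in the true MDP. Then $|f(s)|\le\Sigma|\xi|+\Sigma|(\hat P-P)f|$. By (4), (5) and Lemma 5,

$$|f(s)|\le\sqrt{\frac{2H\,\Sigma(v\lambda)}K}+\frac{CH^2L}K+\frac{CHAL}{\sqrt K}\sigma_K.$$

The last two terms are at most $C\sigma_K$. It remains to prove that $\Sigma(v\lambda)\le CH^2\log(\kappa/\delta)$.

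Put $\tau_k=Ck\log(\kappa/\delta)$. By Lemma 6 and Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_{i\in\mathcal S_k\times\mathcal A}w_ie^{\lambda_i/2}\le\frac{2^{k+1}}\delta\cdot288kA^2\kappa^k\le e^{\tau_k/2-k}\qquad\text{for all }k\ge1.$$

For the chosen policy, define

$$\mu_i^k=\frac{v_i}{H^2}\,\mathbb E\sum_{(k-1)h\le t<kh}\gamma^t\mathbf 1[i_t=i].$$

This measure is supported on $\mathcal S_k\times\mathcal A$ and satisfies $\mu^k_i\le w_i$. By (2), its mass is at most $3e^{1-k}$. Since $\lambda\le\tau+2e^{(\lambda-\tau)/2}$,

$$H^{-2}\Sigma(v\lambda)=\sum_k\sum_i\mu_i^k\lambda_i\le\sum_k\left(3e^{1-k}\tau_k+2e^{-k}\right)\le C\log(\kappa/\delta).\qquad∎$$

## 5 Sharp Bounds on Sample-Complexity

We first show that Theorem 7 cannot be improved on any graph, and then combine it with adaptive sampling.

**Lemma 8.** If $b\ge1$, then $G$ contains a rooted tree of depth at most $h$ in which at least $\sqrt b/A$ vertices have a neighbour outside the tree.

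*Proof.* Take a ball of radius $h$ containing $b$ junctions. In a breadth-first tree from its centre, keep only the paths to those junctions.

If this tree has more than $\sqrt b$ leaves, delete them. They have at least $\sqrt b/A$ distinct parents.

Otherwise, some root-to-leaf path contains at least $\sqrt b$ junctions. It is a shortest path, so each of these junctions has a neighbour off it. Use this path as the tree. ∎

**Lemma 9 (Lower Bounds).** Suppose $G$ has no isolated vertex, $\gamma\ge1/2$, $\delta\le1/4$ and $\epsilon\le H/400$. Every $(\epsilon,\delta)$-PAC learner for $G$-local MDPs, adaptive or not, has worst-case

$$\text{total effort}\ge\frac{cSAH^3}{\epsilon^2}\log\frac1\delta,\qquad\text{peak effort}\ge\frac{cH^3}{\epsilon^2}\log\frac\kappa\delta.$$

*Proof.* An *arm* is an action that moves with probability $p$ to a neighbouring absorbing state of reward zero, and otherwise stays in place. Repeating an arm of reward one has value $F(p)=1/(1-\gamma+\gamma p)$.

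Let $\tau=200\epsilon/H$, $p_0=1/H$ and $p_1=(1-\tau)/H$. Then $F(p_1)-F(p_0)\ge H\tau/8=25\epsilon$. The $\chi^2$ and Kullback–Leibler divergences between the two Bernoulli laws, in either direction, are at most $\chi:=4\tau^2/H$. In each construction below, the null MDP gives every arm parameter $p_0$. An alternative changes one arm to $p_1$.

*Total effort.* Two-colour a spanning forest of $G$. Make the smaller class absorbing with reward zero, and make every action in the larger class an arm of reward one. Changing any arm raises the value of its state by more than $2\epsilon$. By the chain rule and data processing, the expected number of queries to this arm under the null is at least

$$\frac{1-2\delta}{\chi}\log\frac{1-\delta}\delta\ge\frac{\log(1/\delta)}{4\chi}.\tag{7}$$

There are at least $SA/2$ arms, which proves the first bound.

*Peak effort.* Let the peak effort be $K$. Suppose there are $m$ arms such that changing any one raises the value of the same state by more than $2\epsilon$. Reveal $K$ samples from every arm. The learner distinguishes the null from the uniform mixture of the alternatives, so their total variation distance is at least $1/2$. Their $\chi^2$ divergence is therefore at least one. By independence across arms, it is at most $((1+\chi)^K-1)/m$. Hence

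$$K\ge\log(1+m)/\chi.\tag{8}$$

The first construction provides $m=A$. If $b\ge1$, also take the tree of Lemma 8, and make all outside states absorbing with reward zero. Give each tree vertex a deterministic zero-reward action to each child. If a vertex at depth $t$ has an outside neighbour, give it an arm of reward $\gamma^{h-t}$. The degree bound leaves enough actions for this. Any remaining actions are zero-reward self-loops.

The value of the root is $\gamma^h$ times the largest $F(p)$ among the arms. Since $\gamma^h\ge1/8$, (8) applies with $m\ge\sqrt b/A$. Finally,

$$\log\kappa\le3\log(1+A)+2\log(1+\sqrt b/A),$$

so (7) and (8) give the second bound. ∎

**Theorem 10 (Main Result).** Let $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\gamma\in(0,1)$. For every $G$ there is an $(\epsilon,\delta)$-PAC learner for $G$-local MDPs that, on every execution, has

$$\text{total effort}\le\frac{C\,SA}{\epsilon^2(1-\gamma)^3}\log\frac1\delta,\qquad\text{peak effort}\le\frac{C}{\epsilon^2(1-\gamma)^3}\log\frac{A(1+b)}\delta.$$

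Under the hypotheses of Lemma 9, each bound is optimal for that $G$ up to a universal constant. The total bound alone is attained on all MDPs by a model-free learner.

*Proof.* Theorem 16, proved independently in Section 6, gives a model-free learner with the stated total effort on all MDPs.

Put $K=\lceil CH^3\epsilon^{-2}\log(\kappa/\delta)\rceil$, and consider a table holding $K$ independent samples for each pair. Run that learner with parameters $(\epsilon/2,\delta/2)$. Answer each of its queries with a uniformly random entry from the appropriate row. Draw an entry from the real simulator only when it is first used. This does not increase the total effort, and the peak effort is at most $K$.

Conditional on the full table, the learner is interacting with an exact simulator of the empirical MDP. Thus $|V(s)-\hat V_*(s)|\le\epsilon/2$ except with probability $\delta/2$. Theorem 7 gives the same guarantee for $|\hat V_*(s)-V_*(s)|$. Optimality is Lemma 9. ∎

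**Remark 11 (Examples).** The optimal peak effort is $H^3\epsilon^{-2}$ times a factor of order

- $\log(A/\delta)$ on a path or cycle;
- $\log(AH/\delta)$ on a large grid of fixed dimension at least two;
- $H\log A+\log(1/\delta)$ on a complete $(A-2)$-ary tree of depth greater than $h$, for $A\ge4$.

So the logarithm $\log(AH/\delta)$ appearing in [1] is the right one for peak effort on grids. On deep trees, sampling all pairs equally loses a factor of order $H\log A$ at constant confidence.

## 6 The ADQL Algorithm

ADQL maintains a decreasing value estimate. Its *update condition* uses more samples at pairs that are visited more often. Its *audit condition* starts episodes at the state whose estimate is least supported by observed returns. This section makes no locality assumption.

Let $N\ge H^3$ be an integer larger than a sufficiently large universal constant. Set

$$\ell=\lceil\log^3N\rceil,\quad\alpha=\frac{N^{-1/3}}\ell,\quad J=2\ell^5,\quad B=\left\lceil\frac{N^{2/3}}{\ell^2}\right\rceil,\quad\theta=J\alpha,\quad M=BN^9.$$

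The algorithm runs in stages with budgets $m\in\{\lceil N/\ell\rceil,N\}$. For large $N$,

$$\theta\le\tfrac12,\quad JB\alpha^2\ge2\ell,\quad J^2B\le m,\quad B\le2\alpha m,\quad8H^2\ell\le m,\quad H\alpha\le1/\ell.\tag{9}$$

**Algorithm 1: one stage.** The inputs are $W\in[0,H]^{\mathcal S}$, an error scale $u$ and a budget $m$.

1. Set $Q(x,a)=W(x)$. At all times, write $U(x)=\max_aQ(x,a)$ and $D=\min(W-U,2u)$. Let $\bar D$ be $D$ rounded down to a multiple of $u/J$.
2. Query every pair $m$ times. Then perform each pair's first update, as defined below.
3. Run $T=nm$ steps, arranged in episodes. At state $s_t$, query a pair $i_t$ maximizing $Q(s_t,\cdot)$ and observe $(r_t,y_t)$. This query is a *visit*. Update $i_t$ if an update is due. With probability $\gamma$, continue from $y_t$. Otherwise, end the episode with *return* $Hr_t$.
4. Choose start states as follows. First run $\nu_0=\lfloor m/(4H)\rfloor$ episodes from every state. Every later episode is an *audit*. It starts at a maximizer of $U(x)-\bar R(x)$, where $\bar R(x)$ is the mean return of completed episodes from $x$.
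5. Output the final function $U_{\rm end}$.

We analyze a stage under the hypothesis that $W$ is determined before the stage and

$$u\ge C_0\ell\sigma_N,\qquad\mathbb P(x\in\mathcal F)\le\eta\ \text{ for all }x,\quad\text{where }\mathcal F=\{x:W(x)-V_*(x)\notin[0,u]\}.\tag{10}$$

Here $C_0$ is a large universal constant. The constants in Lemmas 12–15 do not depend on it.

Put $\beta=\alpha u$, so that $\beta\ge1/N$ and $H\beta\le u/\ell$. Call a quantity *negligible* if it is at most $N^C(\eta+e^{-\ell})$. For fixed $1\le z\le\ell$, a statement holds *at level $z$* if its failure probability is at most $Ce^{-z}$ plus a negligible quantity. By Markov's inequality, a nonnegative variable with negligible mean is at most $\beta$ outside an event of negligible probability. We never take a union bound over states or pairs.

### 6.1 The Update Condition

An update computes a candidate $q$ and sets $Q(i)\leftarrow\min\{Q(i),\max(q,0)\}$. Thus $U$ decreases and $D$ increases.

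A **short update** of $i$ occurs after $k=0,B,2B,\dots$ visits, while $k<M$. It uses three means.

- $q_1$ is the mean of $r+\gamma W(y)$ over the $m$ initial queries and the $k$ visits.
- If $JB$ divides $k$, save the *snapshot* $\bar D_i=\bar D$ and let $q_2$ be its mean over $JB$ fresh next states. Otherwise, keep the previous snapshot and $q_2$.
- $q_3$ is the mean of $f=D-\bar D_i$ over $B$ fresh next states. Note that $0\le f\le2u$.

The candidate is $q=q_1-\gamma(q_2+(1-\theta)q_3)$.

For $j\ge1$, the $j$th **long update** occurs after $M+N^4j(j-1)/2$ visits. Its candidate is the mean of $r+\gamma U(y)$ over $jN^4$ fresh queries.

A pair with $k_i$ visits is queried at most $3m+5k_i$ times. A stage therefore uses at most $8nm$ queries.

**Lemma 12.** Put $\bar v_i=v_i+H$. There are variables $Z_i\ge0$ with $\|Z_i\|_p\le C\sqrt p$ for all $p\ge1$ such that each pair is *regular* except with negligible probability. Here regular means that every long update has $|q-\mathcal T_iU|\le\beta$, and every short update has

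$$-e_{i,k}-4\beta\le q-\mathcal T_i(W-D)\le e_{i,k}+4\beta+2\theta P_if,\qquad e_{i,k}=\frac{Z_i\sqrt{\bar v_i}}{(m(m+k))^{1/4}}.\tag{11}$$

*Proof.* Draw in advance an infinite i.i.d. sequence that supplies the initial queries and the visits of $i$. Let $\xi_{i,k}$ be the mean of $r+\gamma V_*(y)-Q_*(i)$ over its first $k$ terms. Define

$$Z_i'=\sup_{k\ge m}|\xi_{i,k}|(mk)^{1/4}/\sqrt{\bar v_i}.$$

Apply the maximal Bernstein inequality on each block $[2^jm,2^{j+1}m]$. For $1\le t\le\sqrt{m/H}$, this gives

$$\mathbb P(Z_i'>t)\le\sum_{j\ge0}2\exp(-t^22^{j/2}/5)\le Ce^{-t^2/5}.$$

Hence $Z_i=\min(Z_i',\sqrt{5\ell})$ has the stated moments, and equals $Z_i'$ except with negligible probability.

We claim that, except with negligible probability, all short updates of $i$ satisfy

$$|q_1-\mathcal T_iW-\xi_{i,m+k}|\le2\beta,\qquad|q_2-P_i\bar D_i|\le\beta,\qquad|q_3-P_if|\le\theta P_if+\beta.$$

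These three bounds imply (11). There are $N^9$ short updates, so it suffices to treat one.

The first expression is $\gamma$ times the sampling error for $W-V_*$. Since $\mathbb EP_i(\mathcal F)\le\eta$, outside a negligible event none of the first $m+M$ next states lies in $\mathcal F$, and $HP_i(\mathcal F)\le\beta$. The function $(W-V_*)\mathbf 1_{\mathcal F^c}$ takes values in $[0,u]$. By Hoeffding's inequality and (9), its sampling error exceeds $\beta$ with probability at most $2e^{-\ell}$.

For the other two bounds, condition on the history before the fresh queries. The second fails with probability at most $2\exp(-JB\alpha^2/2)\le2e^{-\ell}$. For the third, use

$$\mathbb Ee^{\lambda(f(y)-P_if)}\le e^{2u\lambda^2P_if}\qquad\text{at }\lambda=\pm\theta/(2u).$$

The failure probability is at most $2\exp(-B\theta\alpha/2)\le2e^{-\ell}$.

Finally, the $j$th long update fails with probability at most $2\exp(-2jN^4\beta^2/H^2)\le2e^{-j\ell}$. The sum over $j$ is negligible. ∎

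**Lemma 13 (Underestimation).** Let $X=(V_*-U_{\rm end})_+$. For every fixed distribution $\rho$ on states, at level $z$,

$$\sum_x\rho(x)X(x)\le C(\sigma_m\sqrt z+H\beta).$$

In particular, $\mathbb P(X(x)>u)$ is negligible for every $x$.

*Proof.* At all times $W-D\ge U\ge U_{\rm end}$. Every candidate of a regular pair is therefore at least $\mathcal T_iU_{\rm end}-e_{i,0}-4\beta$. For $i=(x,\pi_*(x))$, it follows that

$$X(x)\le\gamma P_iX+e_{i,0}+4\beta+H\mathbf 1[x\in\mathcal F\text{ or }i\text{ is irregular}].$$

Unroll this inequality along $\pi_*$ from $\rho$. The discounted occupancy weights $\omega_i$ are deterministic. They satisfy $\sum_i\omega_i=H$ and, by (2), $\sum_i\omega_i\bar v_i\le4H^2$. The Minkowski and Cauchy–Schwarz inequalities give

$$\Big\|\sum_i\omega_ie_{i,0}\Big\|_z\le C\sqrt{z/m}\sum_i\omega_i\sqrt{\bar v_i}\le C\sigma_m\sqrt z.$$

The weighted sum of the indicator terms has negligible mean. This proves the first claim. For the second, take a point mass and $z=\ell$, and note that $C(\ell\sigma_N+u/\ell)\le u$ for large $C_0$ and $N$. ∎

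### 6.2 The Audit Condition

The *gap* of an episode is the value of $U$ at its start state when it begins, minus its return. Let $\mathcal R$ be the sum of the gaps of completed episodes, and let $\nu$ be their number. We first bound $\mathcal R$. The audit condition then turns this one bound into a guarantee at every state.

**Lemma 14.** At level $z$, we have $\nu\ge T/(2H)$ and $\mathcal R\le C(T/H)(\sigma_m\sqrt z+H\beta)$.

*Proof.* The count $\nu$ is binomial with mean $T/H\ge8\ell$. It lies in $[T/(2H),2T/H]$ except with negligible probability. Write $U_t,D_t$ for the functions before step $t$, and put

$$d_t=(U_t(s_t)-\mathcal T_{i_t}U_t)_+.$$

*Step 1: reduction to $\sum_t d_t$.* Let $F_t$ be either $U_t$ for all $t$, or $V_*$ for all $t$. Put $Y_t=F_t(y_t)$ if the episode continues, and $Y_t=Hr_t$ otherwise. Then $Y_t\in[0,H]$ has conditional mean $\mathcal T_{i_t}F_t$.

Since $F_t$ is nonincreasing in $t$, telescoping within episodes gives

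$$\sum_t(Y_t^2-F_t(s_t)^2)\le H^2(\nu+1+S)\le CHT.$$

By Azuma's inequality, $\sum_t(\mathbb E_tY_t^2-Y_t^2)\le H^2\sqrt{T\ell}\le HT$, except with negligible probability. Hence

$$\sum_t\operatorname{Var}_tY_t\le CHT+2H\sum_t(F_t(s_t)-\mathcal T_{i_t}F_t)_+.\tag{12}$$

First take $F_t=V_*$. The last sum is then $\sum_t\Delta_{i_t}$. Telescoping and Azuma's inequality bound it by $H(\nu+1)+H\sqrt{T\ell}\le CT$. Averaging $Y_t$ over the termination coin shows that $v_{i_t}\le\operatorname{Var}_tY_t$. Therefore

$$\sum_t\bar v_{i_t}\le CHT.\tag{13}$$

Now take $F_t=U_t$. The total decrease of $U$ over all states is at most $SH$, so $\mathcal R\le\sum_t(U_t(s_t)-Y_t)+SH+H$. Apply (3) to $\mathbb E_tY_t-Y_t$ with $\lambda=\sqrt{z/(HT)}$, and use (12). This gives

$$\mathcal R\le3\sum_td_t+C\sqrt{HTz}+2SH.\tag{14}$$

*Step 2: the first $M$ visits to regular pairs.* Actions are greedy, so $d_t\le(q-\mathcal T_{i_t}U_t)_+$, where $q$ is the latest candidate of $i_t$.

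Suppose step $t$ is the $k$th visit to a regular pair $i$, with $k\le M$. Let $D'$ and $D''$ be the function $D$ at the pair's latest update and latest snapshot, respectively. Then

$$W-D'=U_t+(D_t-D')+(W-U_t-2u)_+,\qquad f\le D_t-D''+u/J.$$

The latest $q_1$ used at least $m+k-B\ge k$ samples. So (11) gives

$$d_t\le\frac{Z_i\sqrt{\bar v_i}}{(mk)^{1/4}}+6\beta+P_i(D_t-D')+2\theta P_i(D_t-D'')+P_i(W-U_{\rm end}-2u)_+.\tag{15}$$

The quantity $P_iD_t$ increases by at most $2u$ during the stage. Summed over these visits to $i$, the third term is at most $2uB\le4m\beta$. The fourth is at most $4\theta uJB\le4m\beta$.

For the first term, put $\bar Z=(n^{-1}\sum_iZ_i^4)^{1/4}$. Use Cauchy–Schwarz twice, together with (13) and $\sum_ik_i=T$. The sum of the first term over all pairs and visits is at most

$$m^{-1/4}\Big(\sum_t\bar v_{i_t}\Big)^{1/2}\Big(2\sum_iZ_i^2\sqrt{k_i}\Big)^{1/2}\le CT\bar Z\sqrt{H/m}.$$

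Minkowski's inequality gives $\|\bar Z\|_{4z}\le C\sqrt z$. Thus $\bar Z\le C\sqrt z$ at level $z$.

*Step 3: later visits.* After an accurate long update that used the function $U'$, we have $d_t\le\beta+P_i(U'-U_t)$. If $i$ has $j\ge1$ long updates in all, the second terms sum to at most $jN^4H$. This is at most $\beta k_i$, because

$$k_i\ge M+N^4j(j-1)/2\ge jN^6.$$

*Step 4: exceptional terms.* Three contributions remain.

- The first $M$ visits to an irregular pair contribute at most $MH$.
- The visits governed by an inaccurate $j$th long update contribute at most $jN^4H$. Such an update has probability at most $2e^{-j\ell}$.
- The last term of (15) contributes at most $MH\,P_i(\mathcal F\cup\{X>u\})$.

By Lemmas 12 and 13, the sum of these contributions for each pair has negligible mean. The same is true of its average over pairs. Their total is therefore at most $n\beta$, except with negligible probability.

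Steps 2–4 give $\sum_td_t\le CT(\sqrt{Hz/m}+\beta)$. Substitute this into (14), and use $T\ge m$ and $SH^2/T\le H^2/m\le\sigma_m$. ∎

**Lemma 15 (One Stage).** For every $s$, at level $z$,

$$|U_{\rm end}(s)-V_*(s)|\le C(\sigma_m\sqrt z+u/\ell).$$

*Proof.* Lemma 13 bounds underestimation. For the other direction, let $\Gamma(x)$ be the largest value of $(\bar R(x)-V_*(x))_+$ at any time when at least $\nu_0$ episodes from $x$ are complete.

To bound $\Gamma(x)$, imagine that the last episode is played to its end. Each return from $x$ lies in $[0,H]$ and has conditional mean at most $V_*(x)$ when its episode begins. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give

$$\mathbb P(\Gamma(x)>t)\le\exp(-2\nu_0t^2/H^2).$$

Hence $\|\Gamma(x)\|_z\le C\sigma_m\sqrt z$. By Minkowski's inequality, the average of $\Gamma$ over states obeys the same bound.

On the event of Lemma 14, at least $\nu-S\nu_0\ge T/(4H)$ audits are completed. Let $g$ be the smallest value of $\max_x(U(x)-\bar R(x))$ at the start of an audit. Since $U$ decreases,

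$$U_{\rm end}(s)\le V_*(s)+\Gamma(s)+g.$$

It remains to bound $g$, which we may assume is positive. Let $\nu(x)$ count the completed episodes from $x$.

If $\nu(x)>\nu_0$, the last of these episodes began with $U(x)-\bar R(x)\ge g$. Earlier values of $U(x)$ were no smaller. So the gaps from $x$ sum to at least $(\nu(x)-1)g-H$.

If $\nu(x)=\nu_0$, the gaps from $x$ sum to at least $-\nu_0(X(x)+\Gamma(x))$.

Adding over states gives $gT/(4H)\le\mathcal R+SH+\nu_0\sum_x(X(x)+\Gamma(x))$. Therefore

$$g\le\frac{4H}T(\mathcal R+SH)+\frac1S\sum_x(X(x)+\Gamma(x)).$$

Apply Lemma 14, and Lemma 13 with uniform $\rho$. ∎

We can now state the full algorithm. Put $u_j=2^jC_0\ell\sigma_N$, and let $j_0\ge0$ be the least index with $u_{j_0}\ge H$. Then $j_0\le\log_2N$.

**Algorithm 2: ADQL.**

1. Start with $W\equiv H$.
2. For $j=j_0,\dots,1$, run a stage with inputs $(W,u_j,\lceil N/\ell\rceil)$. Replace $W$ by $\min(H,U_{\rm end}+u_j/4)$.
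3. Run a stage with inputs $(W,u_0,N)$ and return its output $V$.

**Theorem 16.** On every MDP, ADQL uses at most $16SAN$ queries. For every $s$ and every $1\le z\le\ell/2$,

$$\mathbb P\left(|V(s)-V_*(s)|>C\sqrt{H^3z/N}\right)\le Ce^{-z}.$$

For $\epsilon\le1$ and $\delta\le1/2$, a statewise median of independent runs is $(\epsilon,\delta)$-PAC using $O(SAH^3\epsilon^{-2}\log(1/\delta))$ queries.

*Proof.* The number of queries is at most $8n(N+j_0\lceil N/\ell\rceil)\le16nN$.

The first stage satisfies (10) with $\eta=0$. At stage $j\ge1$, Lemma 15 with $z=\ell$ bounds the error at a given state by $C(\ell\sigma_N+u_j/\ell)$. This is at most $u_j/4$ for large $C_0$ and $N$. The next stage therefore satisfies (10) with scale $u_{j-1}$ and failure probability $N^C(\eta+e^{-\ell})$.

By induction, the negligible term in the final stage is at most $N^{C(j_0+1)}e^{-\ell}\le e^{-\ell/2}$ for large $N$. Since $u_0/\ell=C_0\sigma_N$, Lemma 15 gives the tail bound.

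Choose a constant $z$ for which the failure probability is at most $1/4$, and take $N=\lceil CH^3/\epsilon^2\rceil$. At each state, Hoeffding's inequality shows that the median of $O(\log(1/\delta))$ runs has error above $\epsilon$ with probability at most $\delta$. ∎

### 6.3 Space-Complexity Analysis of ADQL

Each pair stores a constant number of counters and running means. Each state stores $W(x)$, its return statistics, and the times at which $\bar D(x)$ first reaches each of its $2J$ positive levels. A snapshot is then represented by one timestamp. Including the outputs kept for the median, the memory is

$$O\big(SA+S\log^{15}(2H/\epsilon)+S\log(1/\delta)\big)=\widetilde O(SA)$$

words, so ADQL is model-free. The version in Theorem 10 that also limits peak effort must additionally store the samples it draws.

## 7 Conclusion

Under the statewise criterion, the optimal average effort per pair is $\Theta(H^3\epsilon^{-2}\log(1/\delta))$ on every geometry without isolated states. The optimal peak effort is $\Theta(H^3\epsilon^{-2}\log(A(1+b)/\delta))$, and one learner attains both.

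These results concern value estimation with a simulator and $\epsilon\le1$. The constants in ADQL are large, and we report no experiments. We leave open whether the same bounds hold for learning a single stationary policy, and whether a model-free learner can attain both bounds together.
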